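# Cotype and the order of the minimum in the $(\varphi_1,\varphi_2)$-variational principle

Claude

*Autonomous unpublished manuscript*

**Abstract.** The variational principle of Maaden and Stouti builds its perturbations from translates of one function $\theta$, whose growth is prescribed at a single scale. We determine how fast the perturbed function can be made to grow near its minimum. A rate $\omega$ can be reached, up to constants, for every such $\theta$ and every proper lower semicontinuous function bounded below, by a small positive mixture of translates of $\theta$, if and only if $\omega$ is a generalized cotype of the space. Thus quadratic growth characterizes cotype 2, and without finite cotype no rate serves all $\theta$. The counterexamples are convex, Lipschitz and uniformly close to the norm. We also prove, for $2\le q<\infty$, that every $\theta$ has two translates whose sum has a minimum of order $t^q$ if and only if the space has an equivalent norm with modulus of convexity of power type $q$.

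## 1. Introduction

Let $(X,\|\cdot\|)$ be a nonzero real Banach space, and let $f:X\to\mathbb R\cup\{+\infty\}$ be proper, lower semicontinuous and bounded below. A variational principle supplies a small function $g$, taken from a prescribed class, for which $f+g$ has a minimum. For error estimates one also needs to know how fast $f+g$ grows away from the minimizer.

In the classical principles the answer is built into the class. Ekeland [8] uses translates of the norm, which give linear growth. Borwein and Preiss [2] use sums of translates of $\|\cdot\|^p$, which give growth $t^p$. Deville, Godefroy and Zizler [6] start from a bump function, which may be flat near its top, and reach small scales by dilating it.

Maaden and Stouti [13, Theorem 3.1] proposed a common framework, with $(\varphi_1,\varphi_2)$-convex perturbations and no dilations. It rests on one function $\theta\ge0$ such that
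$$\theta(0)=0,\qquad \theta(x)\ge k^2\quad\text{whenever }\|x\|\ge k. \tag{1}$$
Their theorem assumes (1) for one $k\in\,]0,1[$, while the density step of its proof uses (1) for arbitrarily small $k$. This point does not affect their three applications, where (1) holds for all $k\in\,]0,1[$. In that situation one more translate of $\theta$ makes any minimum quadratic. With a single $k$, however, $\theta$ may vanish on a ball. We ask how much growth translations alone can then recover.

Theorem 3.1 answers this in every Banach space. The rates attainable by positive mixtures of translates, for all $\theta$, are exactly the generalized cotypes of $X$ in the sense of Figiel [9]. For any other rate we construct a cone of convex Lipschitz functions which satisfies all the hypotheses of [13, Theorem 3.1] and has no member with a minimum of that order. Theorem 3.2 treats sums of two translates, for which uniform convexity takes the place of cotype.

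The closest earlier results known to us are the following. The compact variational principle of Deville and Fabian [5] (see also [7, Chapter V]) uses translates to pass from one scale to smaller ones in spaces not containing $c_0$, but it gives no rate. Deville [4] set the cotype inequality against the behaviour of a smooth bump, and our Lemma 2.3 is indebted to that idea. The example in Theorem 3.1 draws on the relation between cotype and Lévy measures [1], and on the Poisson identity used by Chen [3].

Growth estimates valid at *every* point belong to renorming theory. They are governed by martingale cotype, by Pisier's theorem [16]. Rademacher cotype suffices under further assumptions, for instance in UMD spaces (García-Lirola and Raja [10]). Recently Wang [18, Theorem 1.6] proved that every continuous convex function on $X$ has a dense set of Lipschitz smooth points if and only if $X$ has martingale type 2. Theorem 3.2 is a counterpart of that result for growth, and its proof uses dyadic trees as in [16]. Theorem 3.1 needs no uniform convexity: it gives quadratic growth in $L_1$, which fails even the Radon–Nikodym property.

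## 2. Auxiliary results

We write $B_X$ for the closed unit ball. As in [13], put
$$\|g\|_r=\sup_{\|x\|\le r}|g(x)|,\qquad \mu(g)=\sum_{n\ge1}2^{-n}\|g\|_n,$$
and let $M$ be the Banach space of continuous functions $g$ with $\mu(g)<\infty$. The definition gives
$$\|g\|_r\le2^{r+1}\mu(g),\qquad \mu(g(\cdot+z))\le2^{\|z\|+1}\mu(g). \tag{2}$$
A function is *coercive* if it tends to $+\infty$ as $\|x\|\to\infty$. We also put
$$\Delta_ug(x)=g(x+u)+g(x-u)-2g(x).$$

**Definition 2.1.** A function $\theta\in M$ is a *well* if $\inf_{\|x\|\ge R}\theta(x)>\inf_X\theta$ for some $R$. A *mixture* of $\theta$ is a function
$$\theta_\nu(x)=\int_X\theta(x+z)\,d\nu(z),$$
where $\nu$ is a positive Radon measure with $\int2^{\|z\|}d\nu<\infty$. It is an *average* of $\theta$ if $\nu(X)=1$.

Mixtures belong to $M$, by (2) and dominated convergence. Every nonnegative $\theta\in M$ satisfying (1) is a well, and so is every coercive $\theta\in M$. After a translation, the addition of a constant and multiplication by a positive constant, any well satisfies, for some $R\ge1$,
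$$\theta\ge0,\qquad\theta(0)\le\tfrac1{32},\qquad\theta(x)\ge1\ \text{ for }\|x\|\ge R. \tag{3}$$

**Definition 2.2.** A *gauge* is a nondecreasing function $\omega:[0,\infty[\,\to[0,\infty[$ which vanishes exactly at $0$. For $0<c\le1$ put $\omega_c(t)=c\,\omega(c\min(t,1))$. A function $h$ has a *minimum of order $\omega$* at $\bar x$ if $h(\bar x)$ is finite and, for some $c$,
$$h(x)\ge h(\bar x)+\omega_c(\|x-\bar x\|)\quad\text{for all }x\in X.$$
For two gauges we write $\sigma\ll\omega$ if $\sigma(t)/\omega(ct)\to0$ as $t\to0^+$, for every $c>0$.

A minimum of any order is a strong minimum. Note that $\omega_c$ increases with $c$.

Let $(r_i)$ be independent symmetric random signs. Following Figiel [9] (see also [10]), a gauge $\omega$ is a *cotype* of $X$ if there are $a,b>0$ such that, for all finite families in $X$,
$$\mathbb E\Big\|\sum r_ix_i\Big\|\le a\quad\Longrightarrow\quad\sum\omega(\|x_i\|)\le b. \tag{4}$$
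By homogeneity, $t^q$ is a cotype of $X$ exactly when $X$ has cotype $q$ in the usual sense.

We use the following classical facts.

**(K)** Every finite sum $S=\sum r_ix_i$ satisfies $\mathbb E\|S\|^2\le2(\mathbb E\|S\|)^2$ [11]. It also satisfies $(\mathbb E\|S\|^p)^{1/p}\le K\sqrt p\;\mathbb E\|S\|$ for $p\ge1$, with $K$ absolute [12, Chapter 4].

**(MP)** (Maurey and Pisier [14]; see [12, Chapter 9].) Suppose that $X$ has cotype $q$ for some $q<\infty$, and let $(\xi_i)$ be independent copies of a symmetric real random variable with all moments finite. Then there is $L\ge1$ such that $\mathbb E\|\sum\xi_ix_i\|\le L\,\mathbb E\|\sum r_ix_i\|$ for all finite families. If $X$ has no finite cotype, then for every $n$ there are $e_1,\dots,e_n\in X$ such that
$$\tfrac12\max|s_i|\le\Big\|\sum s_ie_i\Big\|\le\max|s_i|\quad\text{for all }s\in\mathbb R^n.$$

The first lemma passes from one scale to all scales.

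**Lemma 2.3.** *Let $\omega$ be a cotype of $X$ and let $\theta$ be a well. There are $c\in\,]0,1]$ with $\omega_c\le1$, numbers $\eta_n\to0$, and finitely supported probability measures $\nu_n$ with $\sup_n\int2^{\|z\|}d\nu_n<\infty$, such that the functions $G_n=\theta_{\nu_n}$ satisfy*
$$G_n(x)\ge G_n(0)+\omega_c(\|x\|)-\eta_n\quad\text{for all }x\in X. \tag{5}$$
*Moreover, some average $\Theta$ of $\theta$ satisfies $\Theta(x)\ge\Theta(0)+\omega_c(\|x\|)$ for all $x\in X$.*

*Proof.* We may assume (3). With $a,b$ as in (4), put $c=\min\{1,a/(4R),1/(32b)\}$ and $w(x)=\omega_c(\|x\|)$. Then
$$\mathbb E\Big\|\sum r_id_i\Big\|\le4R\quad\Longrightarrow\quad\sum w(d_i)\le\tfrac1{32}. \tag{6}$$
Applying this to a single unit vector gives $w\le1/32$ on $X$.

We choose vectors $d_1,d_2,\dots$ inductively. Given $d_1,\dots,d_n$, where $n\ge0$, let
$$W_n=\sum_{i\le n}\frac{1+r_i}2\,d_i,\qquad G_n(x)=\mathbb E\,\theta(x+W_n),\qquad\eta_n=\sup_{x\in X}\big[G_n(0)+w(x)-G_n(x)\big],$$
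and let $\nu_n$ be the law of $W_n$. Then $0\le\eta_n<\infty$ and (5) holds. Choose a point $d_{n+1}$ at which the bracket is at least $\eta_n/2$. We obtain
$$G_{n+1}(0)=\tfrac12\big(G_n(0)+G_n(d_{n+1})\big)\le G_n(0)+\tfrac12w(d_{n+1})-\tfrac14\eta_n. \tag{7}$$

We show by induction that $G_n(0)\le1/16$. This is true for $n=0$; assume it for $n$. Put $m_n=\sum_{i\le n}d_i$ and $S_n=\sum_{i\le n}r_id_i$. The vector $W_n'=m_n-W_n$ has the same law as $W_n$, and $S_n=W_n-W_n'$. By (3) and Markov's inequality, both $W_n$ and $W_n'$ have norm less than $R$ with probability at least $7/8$. Hence $\|m_n\|\le2R$, and (K) gives
$$\mathbb E\|S_n\|\le2R+\big(\tfrac18\,\mathbb E\|S_n\|^2\big)^{1/2}\le2R+\tfrac12\,\mathbb E\|S_n\|.$$
So $\mathbb E\|S_n\|\le4R$, and (6) gives $\sum_{i\le n}w(d_i)\le1/32$. Since also $w(d_{n+1})\le1/32$, summing (7) yields $G_{n+1}(0)\le\theta(0)+1/32\le1/16$. This completes the induction.

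It follows that $\sum_iw(d_i)\le1/32$. As $G_n(0)\ge0$, (7) then gives $\sum_n\eta_n<\infty$. Furthermore $\|W_n\|\le R+\|S_n\|/2$, so expanding the exponential and using (K) gives
$$\sup_n\mathbb E\,e^{s\|W_n\|}<\infty\quad\text{for every }s>0. \tag{8}$$
This proves the first assertion.

Let $N>n$. By independence, $G_N(0)=\mathbb E\,G_n(W_N-W_n)$. From (5) and (7),
$$\mathbb E\,w(W_N-W_n)\le G_N(0)-G_n(0)+\eta_n\le\tfrac12\sum_{i>n}w(d_i)+\eta_n.$$
The right side tends to $0$, so $(W_n)$ is Cauchy in probability. Its limit $W$ takes values in a separable subspace, and has all exponential moments by (8) and Fatou's lemma. Thus $\Theta(x)=\mathbb E\,\theta(x+W)$ is an average of $\theta$.

For fixed $x$, the variables $\theta(x+W_n)$ converge in probability to $\theta(x+W)$. They are bounded in $L_2$ by (2) and (8). Hence $G_n(x)\to\Theta(x)$, and we pass to the limit in (5). ∎

The next lemma is the iteration of Borwein and Preiss [2], adapted to the errors $\eta_n$.

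**Lemma 2.4.** *Keep the assumptions and notation of Lemma 2.3. Let $\sigma\ll\omega$, let $0<\varepsilon\le1$, and let $f$ be proper, lower semicontinuous and bounded below. There are indices $k_n$ and points $x_n$, with $f(x_1)\le\inf f+1$ and $\|x_n-x_1\|\le1$ for all $n$, such that*
$$f+\varepsilon\sum_{n\ge1}2^{-n}G_{k_n}(\cdot-x_n)$$
*has a minimum of order $\sigma$ at $\lim_n x_n$.*

*Proof.* Write $v=\omega_c$. Choose $1\ge t_1>t_2>\dots\to0$ such that $\sigma(t)\le2^{-n-2}v(t/2)$ for $t\le t_n$. Put $a_n=\varepsilon2^{-n}$ and $\tau_n=v(t_n/4)/8$, so that $\sum_{l>n}a_l\tau_l\le a_n\tau_n$. Choose $k_n$ with $\eta_{k_n}\le\tau_n$, and let $H_n=G_{k_n}-G_{k_n}(0)$.

Starting from $f_1=f$, choose $x_n$ with $f_n(x_n)\le\inf f_n+a_n\tau_n$ and put $f_{n+1}=f_n+a_nH_n(\cdot-x_n)$. For $m>n$, (5) gives
$$f_m(x)\ge f_n(x_n)+a_nv(\|x-x_n\|)-3a_n\tau_n\quad\text{for all }x. \tag{9}$$
Since $f_{l+1}(x_l)=f_l(x_l)$, we have $f_{l+1}(x_{l+1})\le f_l(x_l)+a_{l+1}\tau_{l+1}$. Therefore
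$$f_m(x_m)\le f_n(x_n)+a_n\tau_n. \tag{10}$$
Together these give $v(\|x_m-x_n\|)\le4\tau_n<v(t_n/4)$, so $\|x_m-x_n\|<t_n/4$. Thus $(x_n)$ converges to some $\bar x$ with $\|\bar x-x_n\|\le t_n/4$. By (2), the functions $G_k$ are uniformly bounded on bounded sets. So $f_m$ converges pointwise to a function $f_\infty$, which differs by a constant from the function in the statement.

For $m>l$ we have $f_l(x_m)\le f_m(x_m)+2a_l\tau_l$. Apply (10), let $m\to\infty$ using the lower semicontinuity of $f_l$, and then let $l\to\infty$. This gives $f_\infty(\bar x)\le f_n(x_n)+a_n\tau_n$. With (9), whenever $t=\|x-\bar x\|\ge t_n$,
$$f_\infty(x)-f_\infty(\bar x)\ge a_n\big(v(t/2)-4\tau_n\big)\ge\tfrac12a_nv(t/2).$$
The left side is therefore at least $\varepsilon\sigma(t)$ if $t_{n+1}\le t\le t_n$ for some $n$, and at least $\varepsilon\sigma(t_1)$ if $t\ge t_1$. So the minimum has order $\sigma$. ∎

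The last two lemmas prepare the example. Given $\lambda_i>0$, we write $\pi_i=N_i-N_i'$, where $N_i$ and $N_i'$ are Poisson variables of mean $\lambda_i$, all of them independent.

**Lemma 2.5.** *Let $W=\sum_{i=1}^n\pi_iu_i$, with $u_i\in X$, and let $\psi(x)=\mathbb E\|x+W\|$. Then*
$$\sum_{i=1}^n\lambda_i\,\Delta_{u_i}\psi(x)\le\mathbb E\|W\|\quad\text{for all }x\in X.$$

*Proof.* For each $y\in X$ choose $J(y)\in B_{X^*}$ with $\langle J(y),y\rangle=\|y\|$. No measurability question arises, since $W$ takes countably many values. From $\|y\|\ge\langle J(y\pm u),y\rangle$ we get
$$\|y+u\|+\|y-u\|-2\|y\|\le\langle J(y+u)-J(y-u),u\rangle.$$
A Poisson variable $N$ of mean $\lambda$ satisfies $\mathbb E[Nh(N)]=\lambda\,\mathbb Eh(N+1)$ for every bounded $h$. Applying this to $N_i$ and to $N_i'$, we obtain
$$\lambda_i\Delta_{u_i}\psi(x)\le\lambda_i\,\mathbb E\langle J(x+W+u_i)-J(x+W-u_i),u_i\rangle=\mathbb E\langle J(x+W),\pi_iu_i\rangle.$$
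The right sides add up to $\mathbb E\langle J(x+W),W\rangle\le\mathbb E\|W\|$. ∎

**Lemma 2.6.** *Suppose that the gauge $\omega$ is not a cotype of $X$. Given $\alpha,s\in\,]0,1]$ and $T>0$, there are finitely many $u_i\in B_X\setminus\{0\}$ and $\lambda_i>0$ such that*
$$\mathbb E\Big\|\sum\pi_iu_i\Big\|\le\alpha,\qquad\sum\lambda_i\,\omega(s\|u_i\|)\ge T.$$

*Proof.* Suppose first that $X$ has finite cotype. Take all $\lambda_i=1$, and let $L$ be the constant given by (MP) for $\xi_i=\pi_i$. Since (4) fails for $a=s\alpha/L$ and $b=T$, there are nonzero $y_i$ with $\mathbb E\|\sum r_iy_i\|\le s\alpha/L$ and $\sum\omega(\|y_i\|)>T$. Take $u_i=y_i/s$. These vectors lie in $B_X$ because $\|u_i\|\le\mathbb E\|\sum_lr_lu_l\|\le1$.

Suppose now that $X$ has no finite cotype. Put $T'=T/\omega(s\alpha/4)$, choose $n\ge4T'^2$, and take $e_1,\dots,e_n$ as in (MP). Let $u_i=\alpha e_i/2$ and $\lambda_i=T'/n$. The second inequality holds since $\|u_i\|\ge\alpha/4$. For the first, $Q_i=N_i+N_i'$ is Poisson of mean $2T'/n$, and
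$$\max_i|\pi_i|\le\max_iQ_i\le1+\sum_iQ_i(Q_i-1).$$
Hence $\mathbb E\max_i|\pi_i|\le1+4T'^2/n\le2$, and $\mathbb E\|\sum\pi_iu_i\|\le\alpha$. ∎

## 3. The main results

We first fix the abstract setting of [13], with the stability properties of the class made explicit. Let $Z\subset M$ be a Banach space under a norm $\mu_Y\ge\mu$. Let $\mathcal C\subset Z$ be a closed convex cone of nonnegative functions, and let $Y$ be the set of coercive members of $\mathcal C$. We call $(Y,\theta)$ *admissible* if all translates of $\theta$ lie in $Y$, if (1) holds for some $k\in\,]0,1[$, and if
$$\mu_Y(\theta(\cdot-z))\le\mu_Y(\theta)+\|\theta\|_{\|z\|}\quad\text{for all }z\in X. \tag{11}$$
Conditions (1) and (11) form hypothesis (iii) of [13, Theorem 3.1]. If the members of $\mathcal C$ are convex, then $Y$ is open in $\mathcal C$ by [13, Lemma 2.3]. It is then a Baire space, and all the hypotheses of that theorem hold, with ordinary convexity as $(\varphi_1,\varphi_2)$-convexity.

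**Theorem 3.1.** *Let $X$ be a nonzero Banach space and let $\omega$ be a gauge. The following are equivalent.*

*(a) $\omega$ is a cotype of $X$.*

*(b) Every well has an average with a minimum of order $\omega$.*

*(c) For every well $\theta$, every proper lower semicontinuous $f$ bounded below and every $\varepsilon>0$, there is a mixture $\theta_\nu$ with $\nu(X)\le\varepsilon$ such that $f+\theta_\nu$ has a minimum of order $\omega$.*

*(d) For every admissible pair $(Y,\theta)$, every $f$ as in (c) and every gauge $\sigma\ll\omega$, the set $\{g\in Y: f+g\text{ has a minimum of order }\sigma\}$ is dense in $Y$.*

*Moreover, suppose that $\omega$ is not a cotype of $X$, and let $0<\delta\le1/4$. Then there are a gauge $\sigma\le\omega$ with $\sigma\ll\omega$ and an admissible pair $(Y,\theta)$ such that:*

*i) $\|x\|-\delta\le\theta(x)\le\|x\|$ for all $x$;*

*ii) $Y$ consists of convex Lipschitz functions and contains every nonzero mixture of $\theta$;*

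*iii) no member of $Y$ has a minimum of order $\sigma$.*

The averages in (b) may involve infinitely many translates. If only two are allowed, with equal weights, the answer changes.

**Theorem 3.2.** *Let $X$ be a nonzero Banach space and let $\omega$ be a gauge. The following are equivalent.*

*(a) There are $c\in\,]0,1]$ and a bounded function $\beta:B_X\to\mathbb R$ such that $\Delta_u\beta(x)\ge\omega_c(\|u\|)$ whenever $x\pm u\in B_X$.*

*(b) Every well has two translates whose sum has a minimum of order $\omega$.*

*(c) Every even convex Lipschitz well has two such translates.*

*These conditions imply that $X$ has an equivalent uniformly convex norm. For $\omega(t)=t^q$ with $2\le q<\infty$, they hold if and only if $X$ has an equivalent norm with modulus of convexity of power type $q$.*

We do not know whether $\sigma$ can be replaced by $\omega$ in Theorem 3.1(d), nor what happens for a fixed number of translates larger than two. We give three applications before the proofs.

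**Application 1.** The case $q=2$ of the next statement says that averaging always upgrades (1) from one $k$ to all $k$, up to constants, exactly in the spaces of cotype 2.

**Corollary 3.3.** *Let $2\le q<\infty$. The space $X$ has cotype $q$ if and only if, for every nonnegative $\theta\in M$ satisfying (1) for one $k\in\,]0,1[$, there are an average $\Theta$ of $\theta$ and $c>0$ such that*
$$\Theta(x)-\Theta(0)\ge ck^q\quad\text{for all }k\in\,]0,1[\text{ and all }\|x\|\ge k.$$
*In every space, a gauge satisfying the conditions of Theorem 3.1 is $O(t^2)$ at $0$. In $\ell_p$ and $L_p[0,1]$, $1\le p<\infty$, these gauges are exactly those that are $O(t^{\max(2,p)})$ at $0$.*

*Proof.* The first assertion follows from Lemma 2.3 and from i)–iii).

The Rademacher average of $n$ equal vectors of norm $t$ is at most $t\sqrt n$. That of $n$ disjointly supported vectors of norm $t$ in $\ell_p$ or $L_p$ is $tn^{1/p}$. So (4) forces the stated bounds on $\omega$. Conversely, these spaces have cotype $\max(2,p)$, and (4) involves only the values of $\omega$ on $[0,a]$. ∎

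**Application 2.** In some spaces no rate at all can be fixed in advance.

**Corollary 3.4.** *If $X$ has no finite cotype, then for every gauge $\omega$ there is an admissible pair $(Y,\theta)$, made of convex Lipschitz functions, such that no member of $Y$ has a minimum of order $\omega$. If $X$ is not superreflexive, then for every gauge $\omega$ there is a convex Lipschitz well such that no sum of two of its translates has a minimum of order $\omega$.*

*Proof.* In the first case, the vectors $ae_1,\dots,ae_n$ from (MP) contradict (4) for large $n$, so Theorem 3.1 applies. The second case follows from Theorem 3.2. ∎

The first statement applies to the separable reflexive space $(\sum_n\ell_\infty^n)_{\ell_2}$. The second applies to $\ell_1$ and $L_1$, where every well nevertheless has an average with a quadratic minimum.

**Application 3.** The third application of [13] uses $(\varphi_1,\varphi_2)$-convexity in the form
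$$g(sx+(1-s)y)\le C\big[sg(x)+(1-s)g(y)\big],\qquad x,y\in X,\ s\in[0,1]. \tag{12}$$
This inequality passes from $\theta$ to its mixtures, with the same $C$.

**Corollary 3.5.** *Let $X$ have cotype $q<\infty$, and let $\theta\in M$ be nonnegative, coercive and satisfy (12). For every proper lower semicontinuous $f$ bounded below there is a mixture $g$ of $\theta$, with $\mu(g)$ arbitrarily small, which satisfies (12) and for which $f+g$ has a minimum of order $t^q$.*

*Proof.* Fix a small $\varepsilon'>0$ and apply Theorem 3.1(c) to the coercive function $f+\varepsilon'\theta$. By the end of Claim 1 below, $\mu(\theta_\nu)$ can be made arbitrarily small. Take $g=\varepsilon'\theta+\theta_\nu$. ∎

### Proof of Theorem 3.1

**Claim 1.** *(a) implies (b) and (c).*

Statement (b) is contained in Lemma 2.3. For (c), assume $\varepsilon\le1$ and apply Lemma 2.4 with $\varepsilon/2$ and $\sigma(t)=t\,\omega(t^2)$. Since the points $x_n$ are bounded, the resulting series is a mixture of $\theta$ of mass $\varepsilon/2$. Its sum with $f$ has a minimum at $\bar x=\lim x_n$. Adding $\frac\varepsilon2\Theta(\cdot-\bar x)$ gives a mixture $\theta_\nu$ of mass $\varepsilon$ and a minimum of order $\omega$.

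If $f$ is coercive, the points $x_n$ and $\bar x$ lie in a ball that does not depend on $\varepsilon$. In that case (2) gives $\mu(\theta_\nu)=O(\varepsilon)$.

**Claim 2.** *(a) implies (d).*

Let $g_0\in Y$, and apply Lemma 2.4 to the coercive function $f+g_0$. The points $x_n$ lie in a ball $\rho B_X$ that does not depend on $\varepsilon$. By (11) and (2),
$$\mu_Y\big(G_{k_n}(\cdot-x_n)\big)\le A:=\mu_Y(\theta)+2^{\rho+1}\mu(\theta)\sup_k\int2^{\|z\|}d\nu_k.$$
So the series $h=\varepsilon\sum_n2^{-n}G_{k_n}(\cdot-x_n)$ converges in $Z$, with $h\in\mathcal C$ and $\mu_Y(h)\le A\varepsilon$. Then $g_0+h\in Y$, and $f+g_0+h$ has a minimum of order $\sigma$.

**Claim 3.** *If (a) fails, there are $\sigma$, $Y$ and $\theta$ as in the last part of the theorem.*

By Lemma 2.6, we can find $u_i\in B_X\setminus\{0\}$, $\lambda_i>0$ and a partition of the indices into consecutive finite blocks $I_1,I_2,\dots$ such that
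$$\mathbb E\Big\|\sum_{i\in I_j}\pi_iu_i\Big\|\le2^{-j}\delta,\qquad\sum_{i\in I_j}\lambda_i\,\omega(\|u_i\|/j^2)\ge j.$$

*The function.* The series $W=\sum_j\sum_{i\in I_j}\pi_iu_i$ converges in mean. Its sum is symmetric, and $\mathbb E\|W\|\le\delta$. Define
$$\theta(x)=\mathbb E\|x+W\|-\mathbb E\|W\|.$$
By symmetry, $\mathbb E\|x+W\|\ge\max\{\|x\|,\mathbb E\|W\|\}$. Hence $\theta$ is convex and nonnegative, satisfies i), and has Lipschitz constant exactly $1$. It satisfies (1) with $k=1/2$.

*The cone.* For $g:X\to\mathbb R$ put
$$\Lambda(g)=\sup_{x\in X}\sum_i\lambda_i\,|\Delta_{u_i}g(x)|.$$
Second differences of convex functions are nonnegative. So Lemma 2.5, applied to the partial sums of $W$, and Fatou's lemma give $\Lambda(\theta)\le\delta$.

Let $Z$ be the space of Lipschitz functions with $\Lambda(g)<\infty$, normed by
$$\mu_Y(g)=\max\{\mu(g),\,3\operatorname{Lip}(g)\}+\Lambda(g).$$
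It is complete, since $M$ is complete and both $\operatorname{Lip}$ and $\Lambda$ are lower semicontinuous for pointwise convergence. Let $\mathcal C$ be the closed cone of nonnegative convex members of $Z$, and let $Y$ be its coercive part.

Every nonzero mixture $\theta_\nu$ is nonnegative, convex, Lipschitz and coercive, and $\Lambda(\theta_\nu)\le\nu(X)\Lambda(\theta)$. This gives ii). By i),
$$\mu(\theta(\cdot-z))\le\sum_n2^{-n}(n+\|z\|)=2+\|z\|\le3+\|\theta\|_{\|z\|}.$$
Since $\mu_Y(\theta)=3+\Lambda(\theta)$, and since $\operatorname{Lip}$ and $\Lambda$ are translation invariant, (11) follows. So $(Y,\theta)$ is admissible.

*The gauge.* Put $t_1=\infty$ and choose $t_2>t_3>\dots\to0$ with $t_{j+1}<\min_{i\in I_j}\|u_i\|/j$. Set $\sigma(0)=0$ and
$$\sigma(t)=\frac{\omega(t/j)}j\quad\text{for }t_{j+1}<t\le t_j.$$
Then $\sigma$ is a gauge, $\sigma\le\omega$ and $\sigma\ll\omega$. Also $\sigma(t)\ge\omega(t/j)/j$ for every $t>t_{j+1}$. Hence, if $c\ge1/j$,
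$$\sum_{i\in I_j}\lambda_i\,\sigma(c\|u_i\|)\ge\frac1j\sum_{i\in I_j}\lambda_i\,\omega(\|u_i\|/j^2)\ge1.$$

Suppose now that a real function $g$ has a minimum of order $\sigma$ at $\bar x$, with constant $c$. Then $\Delta_{u_i}g(\bar x)\ge2c\,\sigma(c\|u_i\|)$ for every $i$. Therefore $\Lambda(g)=\infty$ and $g\notin Y$. This proves iii) and the claim.

Finally, a minimum of order $\omega$ is also of order $\sigma$. So the example of Claim 3, with $f=0$, violates each of (b), (c) and (d). ∎

### Proof of Theorem 3.2

**Claim 1.** *(a) gives an equivalent uniformly convex norm. For $\omega(t)=t^q$, (a) is equivalent to the existence of such a norm of power type $q$.*

We may take $\beta$ even. Being bounded and midpoint convex, it is convex on the open unit ball and Lipschitz on each smaller ball. Let $L\ge2\omega_c(1)$ be a Lipschitz constant on $\frac34B_X$. Since $\beta(x)\ge\beta(0)+\frac12\omega_c(\|x\|)$, the set
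$$B=\{x\in B_X:\ \beta(x)\le\beta(0)+\tfrac14\omega_c(1/2)\}$$
is a closed convex symmetric neighbourhood of $0$ contained in $\frac12B_X$. If $x\pm u\in B$, then (a) shows that $B$ contains the ball of centre $x$ and radius $\omega_c(\|u\|)/(2L)$. So $B$ is the unit ball of a uniformly convex norm, which has power type $q$ when $\omega(t)=t^q$.

Conversely, by [16], a space with a norm of power type $q$ has an equivalent norm such that $|x+u|^q+|x-u|^q\ge2|x|^q+c\|u\|^q$ for some $c>0$. Take $\beta=|\cdot|^q$.

**Claim 2.** *(a) implies (b).*

Let $\theta$ satisfy (3). After rescaling, we have a function $\beta:D\to[0,1/8]$ on $D=4RB_X$, Lipschitz on $3RB_X$, such that $\Delta_x\beta(v)\ge\omega_c(\|x\|)$ whenever $v\pm x\in D$. We may assume $\omega_c\le1$. Let $h$ be the lower semicontinuous envelope on $D$ of the function
$$v\mapsto\inf_{z\in X}\big[\theta(z+v)+\theta(z)\big]-\beta(v).$$

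By Claim 1, $X$ is reflexive. We use Stegall's principle [17], [15]: on a closed bounded convex subset of a reflexive space, a proper lower semicontinuous function bounded below acquires a strong minimum after an arbitrarily small linear perturbation. So there is $\ell\in X^*$, with $|\ell|\le1/8$ on $D$, such that $h-\ell$ has a strong minimum at some $v_0\in D$. Put $\gamma=\beta+\ell$ and
$$\Psi(y,z)=\theta(y)+\theta(z)-\gamma(y-z)\qquad(y-z\in D).$$

Let $(y_n,z_n)$ be a minimizing sequence for $\Psi$, and let $v_n=y_n-z_n$. Since $\inf\Psi=\min(h-\ell)$ and $(h-\ell)(v_n)\le\Psi(y_n,z_n)$, we have $v_n\to v_0$. As $\Psi(0,0)\le1/16$ and $|\gamma|\le1/4$, we may assume $\theta(y_n)+\theta(z_n)\le1/2$. In particular $y_n,z_n\in RB_X$.

Write $x=z_n-z_m$. The inequality $\Psi(y_n,z_m)+\Psi(y_m,z_n)\ge2\inf\Psi$ gives
$$\gamma(v_n+x)+\gamma(v_m-x)-\gamma(v_n)-\gamma(v_m)\le o(1)\qquad(n,m\to\infty).$$
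All four arguments lie in $2RB_X$, and $\gamma$ is Lipschitz on $3RB_X$. We may therefore replace $v_n$ and $v_m$ by $v_0$, which gives $\omega_c(\|z_n-z_m\|)\le o(1)$. Hence $(y_n,z_n)$ converges to a minimizer $(y,z)$ of $\Psi$.

Put $g=\theta(y+\cdot)+\theta(z+\cdot)$. If $\|x\|\le2R$, the inequality $\Psi(y+x,z)+\Psi(y,z+x)\ge2\Psi(y,z)$ gives
$$g(x)-g(0)\ge\Delta_x\gamma(v_0)\ge\omega_c(\|x\|).$$
If $\|x\|>2R$, then $g(x)\ge2\ge g(0)+1$. So $g$ has a minimum of order $\omega$.

**Claim 3.** *If (a) fails, then (c) fails.*

By a *tree* we mean a finite rooted tree, with a point $x_s\in X$ attached to each node $s$, in which every inner node has two children $s^\pm$ with $x_{s^\pm}=x_s\pm u_s$ and $u_s\ne0$. Given $c$, define the *gain* by $V(s)=0$ at the leaves and
$$V(s)=\omega_c(\|u_s\|)+\tfrac12\big(V(s^+)+V(s^-)\big)$$
at the inner nodes.

For any $\alpha,c\in\,]0,1]$, the gains of trees contained in $\alpha B_X$ are unbounded. Otherwise the supremum $V^*(x)$ of the root gains of such trees with root point $x$ would be a bounded function on $\alpha B_X$. Joining two trees at a new root shows that $\Delta_u(-V^*)(x)\ge2\omega_c(\|u\|)$ whenever $x\pm u\in\alpha B_X$. Then $\beta(x)=-V^*(\alpha x)$ would satisfy (a).

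Let $\alpha_j=2^{-j-4}$, and choose $c_j\in\,]0,1]$ with $c_j\to0$ and $\omega_{c_j}\le\alpha_j$. Take a tree in $\alpha_jB_X$ whose root gain, computed with $c_j$, exceeds $2\alpha_j$. Replace it by the subtree issuing from a deepest node whose gain exceeds $2\alpha_j$. The root gain still exceeds $2\alpha_j$, and now all gains are at most $3\alpha_j$.

Let $P_j\subset X\times\mathbb R$ be the convex hull of the points $(\pm x_s,-V(s))$ of this tree. The set $P=\sum_jP_j$ is convex and compact. Define
$$\psi(z)=\min\{\|z-x\|+t:\ (x,t)\in P\}.$$
This function is even, convex and $1$-Lipschitz, and $\|z\|-1/4\le\psi(z)\le\|z\|$. So it is a well; indeed $\psi-\psi(0)$ is nonnegative and satisfies (1) with $k=1/2$.

Fix $z$, and let the minimum be attained at $\sum_jp_j$, where $p_j=(y_j,\tau_j)\in P_j$. Changing only the $j$-th summand gives
$$\psi(z+y-y_j)\le\psi(z)+\tau-\tau_j\quad\text{for all }(y,\tau)\in P_j. \tag{13}$$
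For each $j$ there are three cases.

1. The point $p_j$ is not extreme in $P_j$. Then $p_j\pm(u,\tau)\in P_j$ for some $(u,\tau)\ne0$. By (13), $u\ne0$ and $\Delta_u\psi(z)\le0$.
2. The point $p_j$ equals $(\pm x_s,-V(s))$ for an inner node $s$. Applying (13) to the two children, taken with the same sign, gives $\Delta_{u_s}\psi(z)\le2\omega_{c_j}(\|u_s\|)$.
3. The point $p_j$ equals $(\pm x_s,0)$ for a leaf $s$. Applying (13) to the root shows that $\psi$ drops by more than $2\alpha_j$ over a distance of at most $2\alpha_j$. This is impossible.

Since $c_j\to0$, for every $z$ and every $c\in\,]0,1]$ there is $u\ne0$ with $\Delta_u\psi(z)<\omega_c(\|u\|)$.

Now let $g=\psi(\cdot-z_1)+\psi(\cdot-z_2)$. It is convex and symmetric about $m=(z_1+z_2)/2$, so a minimum of order $\omega$ could only occur at $m$. But
$$g(m+u)-g(m)=\Delta_u\psi\big((z_2-z_1)/2\big),$$
so there is no such minimum. This proves the claim. Since (b) obviously implies (c), the theorem follows. ∎
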